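\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\rss}{RSS}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\avg}{average}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Root-$n$ Estimation of Group Effects in Non-Targeted Trials,\\
and a Sharp Threshold for Matching the Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The subjects of a non-targeted trial fall into an unknown number of hidden
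groups, each with its own treatment effect. Mavroudeas, Magdon-Ismail, Bennett
and Kuruzovich recover the groups and their effects with error
$O(n^{-\rho/2d})$, where $d$ is the number of features and the group boundaries
have dimension $d-\rho$. We show that, in the same model, the effects can be
estimated at rate $n^{-1/2}$ for every $d$ and $\rho$. Our algorithm has no
tuning parameters and runs in $O(n\log n)$ time. It also finds the number of
groups and assigns subjects to groups at the minimax rate. We then determine
when one can match an oracle who is told the groups. This is possible,
uniformly over the model, if $\rho\ge d/2$. If $\rho<d/2$ it is impossible even
pointwise, although one can come arbitrarily close to the oracle's variance.
For ordinary boundaries, the oracle can be matched exactly when $d\le2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

When people enroll themselves in an intervention, or when the admission
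criteria of a trial are loose, the treatment reaches some who need it and some
who do not. Such a trial is called non-targeted \cite{pcm}. Its average effect
blends the benefit to the sick with the effect on the healthy, and may describe
neither. One wants the effect in each group, but the groups are not observed.

We work in the model of Mavroudeas, Magdon-Ismail, Bennett and Kuruzovich
\cite{pcm}. A subject has features $x\in[0,1)^d$ and potential outcomes $v$
(treated) and $\bar v$ (untreated). An unknown function $h$ places the subject
at an effect level $h(x)\in\{0,\ldots,\ell-1\}$. Level $c$ occupies the
subpopulation $X_c=h^{-1}(c)$, which has probability $\beta_c$, and its expected
effect is $\mu_c=\Exp[v-\bar v\mid x\in X_c]$. Levels are numbered so that
$\mu_0<\cdots<\mu_{\ell-1}$. For each of $n$ subjects we have $x_i$ and an
unbiased estimate $z_i$ of the individual treatment effect, so
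\[
z_i=\mu_{h(x_i)}+\xi_i,\qquad \Exp[\xi_i\mid x_i]=0 .
\]
The boundary between the subpopulations has box dimension at most $d-\rho$,
where $0<\rho\le1$. Ordinary boundaries, such as piecewise smooth ones, have
$\rho=1$. The task is to find $\ell$, the effects $\mu_c$, and the level of each
subject.

The pre-cluster and merge algorithm (PCM) of \cite{pcm} solves all three
problems consistently. It averages $z_i$ in about $\sqrt n$ boxes and clusters
the averages. Three questions remain.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item The bound proved in \cite{pcm} on the error in $\mu_c$ is
$O(n^{-\rho/2d}+\sqrt{\log n/n})$, and the bound on the fraction of misassigned
subjects is $O(n^{-\rho/2d})$. The authors point out this curse of
dimensionality and leave the rate unoptimized. What are the best rates?
\item The threshold by which PCM selects $\ell$ depends on $\rho$. Can the best
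rates be reached without knowing $\rho$?
\item An oracle who knows $h$ would report
$\mu_c^\circ=\avg_{x_i\in X_c}z_i$. With
$\sigma_c^2=\Exp[\xi^2\mid x\in X_c]$,
\begin{equation}\label{eq:oracle}
\sqrt n(\mu_c^\circ-\mu_c)\Rightarrow N(0,\sigma_c^2/\beta_c).
\end{equation}
Can one do as well without knowing $h$?
\end{enumerate}

\paragraph{Our Contribution.}
We answer all three questions. Let $\cP$ be the class of trials that satisfy the
assumptions of \cite{pcm} with given constants. These are stated as A1--A6 in
Section~\ref{sec:rates}. The letter $C$ denotes a positive number that depends
only on $d$ and those constants, and may change from line to line. Put
\[
\psi_n=n^{-\rho/d}\quad\text{if }\rho<d,\qquad\qquad
\psi_n=(\log n)/n\quad\text{if }\rho=d=1 .
\]
The algorithm in Section~\ref{sec:algorithm} is given only the data. It returns
$\hat\ell$, effects $\hat\mu_c$ and assignments $\hat c_i$.

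\begin{theorem}\label{thm:rates}
For every trial in $\cP$ and every $n\ge C$:
\begin{enumerate}[label=(\arabic*),itemsep=2pt]
\item $\hat\ell=\ell$ with probability at least $1-C\exp(-n^{1/10}/C)$.
\item For every $t>0$, with probability at least
$1-Ce^{-t/C}-C\exp(-n^{1/10}/C)$,
\[
\hat\ell=\ell\qquad\text{and}\qquad \max_c|\hat\mu_c-\mu_c|\le t/\sqrt n .
\]
\item The expected fraction of subjects with $\hat c_i\ne h(x_i)$ is at most
$C\psi_n$.
\end{enumerate}
The rates $n^{-1/2}$ and $\psi_n$ are minimax optimal over $\cP$, even among
estimators that know $\ell$ and all the constants.
\end{theorem}

For example, with ten features and ordinary boundaries, the error bound for the
effects goes from $n^{-1/20}$ to $n^{-1/2}$. The dimension remains in the
constant $C$, which in our proof can be exponential in $d$.

The next theorem concerns the limit law. An optional last step of the algorithm
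produces estimates $\check\mu_c$, and a variant with a tolerance $\eta$ produces
$\check\mu_c^\eta$.

\begin{theorem}\label{thm:oracle}
The oracle limit \eqref{eq:oracle} can be attained throughout $\cP$ if and only
if $\rho\ge d/2$. More precisely:
\begin{enumerate}[label=(\arabic*),itemsep=2pt]
\item If $\rho\ge d/2$, then $\sqrt n\max_c|\check\mu_c-\mu_c^\circ|\to0$ in
probability, uniformly over $\cP$.
\item Let $\rho<d/2$. Suppose an estimator $T_n$ of $\mu_0$ has the limit
\eqref{eq:oracle} at every trial in $\cP$ whose subpopulations are finite unions
of boxes. Then there is one fixed trial in $\cP$ at which
$\sqrt n(T_n-\mu_0)\to\infty$ in probability along a subsequence.
\item Let $d$ and $\rho$ be arbitrary. Let $\Delta$ bound the feature density,
and let $0<\eta<\min_c\beta_c/\Delta$. At each fixed trial in $\cP$,
$\sqrt n(\check\mu_c^\eta-\mu_c)$ converges to a centered normal law with
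variance at most $\beta_c\sigma_c^2/(\beta_c-\Delta\eta)^2$.
\end{enumerate}
\end{theorem}

The variance bound in part (3) tends to the oracle's variance as $\eta\to0$.
Thus for $\rho<d/2$ the oracle can be approached but cannot be reached. Part (2)
also explains why we give two estimators. Since $\check\mu_c$ matches the oracle
on simple trials, it cannot keep the root-$n$ rate on all the others, as
$\hat\mu_c$ does.

The difficulty is that the groups are much harder to learn than their effects.
Every method misassigns a fraction of order $\psi_n$ of the subjects in some
trial. An average over an estimated group can inherit a bias of this size, which
is negligible at the root-$n$ scale only when $\rho>d/2$. So we do not try to use
every subject. For Theorem~\ref{thm:rates} we read each effect off large boxes,
letting a median ignore those that cross a boundary. To match the oracle we must
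use almost every subject, and must therefore certify that a box contains only
$o(\sqrt n)$ subjects' worth of bias. At the critical value $\rho=d/2$, which
covers ordinary boundaries in the plane, we do so by accumulating weak evidence
over $\log n$ scales. Below that value, any multiple of $\sqrt n$ subjects can be
hidden on a random fractal.

The closest root-$n$ results in causal inference are for causal $k$-means. Kim,
Kim and Kennedy \cite{kkk} prove asymptotic normality of the cluster centers for
a given number of clusters. They assume outcome regressions that are consistent
in supremum norm and have squared $L^2$ error $o_P(n^{-1/2})$. Ohnishi and Li
\cite{ol} treat several numbers of clusters jointly, with a remainder that also
contains the squared $L^2$ error. Those papers allow a continuum of effects,
which we do not. However, a regression that jumps across an unknown boundary has
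worst-case mean squared error at least of order $\psi_n$, and for ordinary
boundaries this is $o(n^{-1/2})$ only when $d=1$. The GATES method \cite{gates}
needs no such rate, but its targets are the effects in groups defined by a fitted
predictor. In imaging, Langovoy, Habeck and Sch\"olkopf \cite{lhs} estimate two
intensities by scanning for homogeneous windows of a prescribed size. We share
with them the idea of using only homogeneous regions.

Several of our tools are borrowed. Averaging in boxes and merging the averages
comes from \cite{pcm}. We choose the box size by Lepski's method in its
intersection-of-intervals form \cite{lepski,gn}. The exponent $\rho/d$ is
familiar from boundary estimation \cite{kt,sn}. Once the effects are known,
part~(3) of Theorem~\ref{thm:rates} follows from the standard methods of
penalized dyadic trees \cite{sn,bsrm} and complexity regularization
\cite{barron}. Quadratic tests and second-moment lower bounds are classical
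\cite{is}. A logarithmic gain in a critical dimension also occurs in the
detection of a path in a planar lattice \cite{achz}, where Chatterjee and
Zeitouni \cite{cz} use a multiscale quadratic statistic. Ritov and Bickel
\cite{rb} showed, for other functionals, that an information bound may be
unattainable at a fixed law. To our knowledge, the adaptive root-$n$ rate for all
$d$ and $\rho$, and Theorem~\ref{thm:oracle}, are new.

\section{Algorithm: Multiscale Pre-Cluster and Merge}\label{sec:algorithm}

The input is $\{(x_i,z_i)\}_{i=1}^n$. Let $\cQ_k$ be the partition of $[0,1)^d$
into $K_k=2^{kd}$ half-open cubes of side $2^{-k}$, the dyadic cubes of
\emph{depth} $k$. Let $L$ and $J$ be the largest depths with $K_L\le\sqrt n$ and
$K_J\le n$. Set $r=n^{-1/5}$ and $\tau=L^{3/4}$. An empty average is $0$, and ties
are broken by a fixed rule.

\begin{center}
\fbox{\parbox{0.9\linewidth}{
\begin{enumerate}[label=\arabic*:,itemsep=1pt,topsep=2pt]
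\item {\sc[pre-cluster]} Average the $z_i$ in every dyadic cube of depth at most $L$.
\item {\sc[merge]} Merge the popular averages at depth $L$ to get $\hat\ell$ and
rough effects $\tilde\mu_c$.
\item {\sc[coarsen]} Take a median at each depth and combine the medians into $\hat\mu_c$.
\item {\sc[assign]} Fit penalized dyadic trees to get the assignments $\hat c_i$.
\item {\sc[certify]} (Optional.) Average over cubes that pass a purity test to
get $\check\mu_c$.
\end{enumerate}}}
\end{center}

\begin{enumerate}[label={\bf Step \arabic*.},itemsep=4pt,leftmargin=12pt,itemindent=30pt]
\item For $Q\in\cQ_k$ and $k\le L$, compute $\bar z_Q=\avg_{x_i\in Q}z_i$.

\item Call $Q\in\cQ_L$ \emph{popular} if at least $K_L/\log n$ cubes
$Q'\in\cQ_L$ have $|\bar z_{Q'}-\bar z_Q|\le2r$. Sort the averages of the popular
cubes and cut the list at every gap larger than $6r$. Let $\hat\ell$ be the
number of blocks and $\tilde\mu_0<\tilde\mu_1<\cdots$ their smallest elements.
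(If no cube is popular, set $\hat\ell=1$ and $\tilde\mu_0=0$.) Cubes on a
boundary are too few to make one another popular, whatever the value of $\rho$.

\item For each $c$ and $k\le L$, let $\med_{c,k}$ be the median of those
$\bar z_Q$, $Q\in\cQ_k$, that lie within $4r$ of $\tilde\mu_c$. If there are
none, use $\tilde\mu_c$. Form the intervals
\[
I_{c,k}=\big[\med_{c,k}-K_k/\sqrt n,\ \med_{c,k}+K_k/\sqrt n\,\big].
\]
Find the smallest $k$ for which $I_{c,k}\cap\cdots\cap I_{c,L}$ is nonempty, and
let $\hat\mu_c$ be the midpoint of that intersection.

\item Split the subjects by index into folds $F_1,\ldots,F_4$ whose sizes differ
by at most one. We describe how to assign $F_4$. The other folds are assigned by
rotating the roles cyclically. Run Steps 1--3 on $F_1$ alone, and call the
resulting effects $\theta_c$. A \emph{tree} $g$ is obtained from $[0,1)^d$ by
repeatedly splitting a cube into its $2^d$ children, to depth at most $J$, and
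labeling each leaf with a level. Write $|g|$ for its number of nodes, $g(x)$ for
the label at $x$, and
\[
\rss_F(g)=\sum_{i\in F}(z_i-\theta_{g(x_i)})^2 .
\]
For $\lambda=1,\ldots,\lceil\log n\rceil$, let $g_\lambda$ minimize
$\rss_{F_2}(g)+\lambda|g|$. Let $\hat g$ be the $g_\lambda$ with the least
$\rss_{F_3}$, and put $\hat c_i=\hat g(x_i)$ for $i\in F_4$.

\item Keep the folds and the $\theta_c$. For a level $c$ and a cube $R$, let
$Y^{(j)}_{c,R}=|F_j|^{-1}\sum_{i\in F_j}(z_i-\theta_c)\one_R(x_i)$. For a cube
$Q$ of depth $k'$, define
\begin{equation}\label{eq:test}
T_c(Q)=n\sum_{k=k'}^{L}K_k^{1/2}\sum_{R\in\cQ_k,\ R\subseteq Q}
Y^{(2)}_{c,R}\,Y^{(3)}_{c,R}.
\end{equation}
We \emph{certify} $Q$ for level $c$ if $T_c(Q)\le\tau$. Let $k_*$ be the largest
depth with $K_{k_*}\le L^{1/8}$, and let $A_c$ be the union of the cubes of depth
$k_*$ certified for $c$. Retain for level $c$ the subjects of $F_4$ that lie in
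$A_c$. After all four rotations, $\check\mu_c$ is the average of $z_i$ over the
subjects retained for $c$.

To get $\check\mu_c^\eta$, form $A_c$ instead at the first depth $k\le k_*$ where
at most $\eta K_k$ cubes are certified for no level, or at $k_*$ if there is no
such depth.
\end{enumerate}

For fixed $d$ the run time is $O(n\log n)$. Indeed, different blocks in Step~2
owe their popularity to disjoint sets of cubes, so $\hat\ell\le\log n$. There are
at most $2n$ cubes of depth at most $J$. The best leaf label of each is computed
once, and each $g_\lambda$ then takes one bottom-up pass. Given the counts and
sums in each cube, the other steps handle only $O(\sqrt n)$ cubes per level.

\paragraph{Extension to Trials Without a Counterfactual Estimator.}
Suppose, as in \cite{pcm}, that the mean of each potential outcome depends on $x$
only through $h(x)$. Suppose also that the outcomes have sub-Gaussian noise and
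that the trial is strongly ignorable, with an unknown propensity bounded away
from $0$ and $1$. Then the $z_i$ are not needed. Given the treatment indicators,
each arm is an i.i.d.\ sample satisfying A1--A6 with the observed outcome in place
of $z$. This is because its feature density changes by a bounded factor and its
levels are unions of the $X_c$. Each arm has $\Theta(n)$ subjects, except with
exponentially small probability.

Run Steps 1--4 on each arm. Give every subject a pair of labels, using one of the
other arm's fitted trees for the missing label, and keep the pairs carried by at
least $n/\log n$ subjects. The true pairs correspond one-to-one to the levels,
since the $\mu_c$ are distinct. By Lemma~\ref{lem:tree} below and Markov's
inequality, exactly these pairs are kept with probability $1-O(\psi_n\log n)$.
Differences of the two arms' estimates then give each $\mu_c$ to within
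$O_P(n^{-1/2})$, and a fraction $O_P(\psi_n)$ of the subjects is misassigned. Here
the constants also depend on the gaps between distinct means within an arm.

\section{Optimal Rates: Proof of Theorem~\ref{thm:rates}}\label{sec:rates}

The class $\cP$ is defined by the following assumptions, numbered as in \cite{pcm}.

\begin{enumerate}[label={\bf A\arabic*.},itemsep=2pt]
\item The pairs $(x_i,z_i)$ are i.i.d., and $x_i$ has a density on $[0,1)^d$ with
values in $[\delta,\Delta]$, where $0<\delta\le1\le\Delta$.
\item The effects satisfy $|\mu_c|\le M$ and $\mu_{c+1}-\mu_c\ge\kappa>0$.
\item Every level has probability $\beta_c\ge\beta>0$. In particular $\ell\le1/\beta$.
\item $\Exp[z\mid x]=\mu_{h(x)}$.
\item The noise $\xi=z-\mu_{h(x)}$ satisfies
$\Exp[e^{y\xi}\mid x]\le e^{y^2\sigma^2/2}$ for all real $y$, where $\sigma>0$.
\item Call a cube \emph{pure} if $h$ is constant on it, and \emph{impure}
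otherwise. For every integer $m\ge1$, at most $\alpha m^{d-\rho}$ cubes of the
grid of side $1/m$ are impure.
\end{enumerate}

\paragraph{Discussion of Assumptions.}
In \cite{pcm}, A5 is phrased as independence of the estimated effects together
with Gaussian tails for their averages. We use the usual sub-Gaussian form of
this. The bound $M$ is no restriction on a single trial and serves only to make
the results uniform. An exponent $\rho>1$ in A6 implies A6 with $\rho=1$. The
seventh assumption of \cite{pcm} specifies their algorithm and is not needed.
For the lower bounds, $\cP$ must have room for some two-level trials, so we take
$\alpha\ge3$, $\beta\le1/4$ and $M\ge\kappa$ throughout. Any trial satisfying
A1--A6 belongs to such a class.

Write $s=\rho/d$. A cube of depth $k$ has probability between $\delta/K_k$ and
$\Delta/K_k$, and $X_c$ meets at least $\beta K_k/\Delta$ of these cubes. Hence,
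at depth $k$,
\begin{equation}\label{eq:counts}
\#\{\text{impure cubes}\}\le\alpha K_k^{1-s},\qquad
\#\{\text{pure cubes of level }c\}\ge K_k(\beta/\Delta-\alpha K_k^{-s}).
\end{equation}
In the upper bounds, $n$ is larger than a threshold that depends only on $\cP$.

\subsection{Proof of the Upper Bounds}

We begin with a concentration event like the one in \cite{pcm}, taken at all
depths at once. Let $\cE$ be the event that, for every $k\le L$, every
$Q\in\cQ_k$ contains at least $\delta n/(2K_k)$ subjects, and every pure
$Q\in\cQ_k$ has $|\bar z_Q-\mu_{h(Q)}|\le r$.

\begin{lemma}\label{lem:event}
$\Prob[\cE]\ge1-C\exp(-n^{1/10}/C)$.
\end{lemma}
\begin{proof}
There are at most $2\sqrt n$ cubes. The count in a cube of depth $k$ is binomial
with mean at least $\delta n/K_k\ge\delta\sqrt n$. By a Chernoff bound it is too
small with probability at most $\exp(-\delta\sqrt n/8)$. Condition on the
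features. If a pure cube of depth $k$ has at least $\delta n/(2K_k)$ subjects,
then A5 gives
\begin{equation}\label{eq:tail}
\Prob\big[|\bar z_Q-\mu_{h(Q)}|>y\mid x_1,\ldots,x_n\big]
\le2\exp\Big(-\frac{\delta ny^2}{4\sigma^2K_k}\Big).
\end{equation}
Take $y=r$, note that $nr^2/K_k\ge n^{1/10}$, and use a union bound.
\end{proof}

\begin{lemma}\label{lem:merge}
On $\cE$, we have $\hat\ell=\ell$ and $|\tilde\mu_c-\mu_c|\le3r$ for every $c$.
\end{lemma}
\begin{proof}
For large $n$, $\alpha K_L^{-s}<1/\log n<\beta/\Delta-\alpha K_L^{-s}$. The
averages of the pure cubes of one level are within $2r$ of each other, so by
\eqref{eq:counts} every pure cube of depth $L$ is popular. Conversely, the cubes
that make a given cube popular are too many to be all impure. So every popular
average is within $3r$ of some $\mu_c$. The popular averages thus form $\ell$
nonempty sets of diameter at most $6r$, separated by gaps of at least
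$\kappa-6r>6r$. These sets are the blocks of Step~2.
\end{proof}

This proves part (1). For part (2), let $k_0$ be the first depth with
$\alpha K_{k_0}^{-s}<\beta/(2\Delta)$. By \eqref{eq:counts}, from depth $k_0$
onward the pure cubes of each single level outnumber all the impure cubes. The
depth $k_0$ does not grow with $n$, so its cubes hold $\Theta(n)$ subjects each.
The algorithm does not know $k_0$, and the next lemma shows that it does not
need to.

\begin{lemma}\label{lem:median}
For all $t>0$,
$\Prob[\cE\text{ and }\max_c|\hat\mu_c-\mu_c|>t/\sqrt n]\le Ce^{-t/C}$.
\end{lemma}
\begin{proof}
Assume $\cE$ and let $k_0\le k\le L$. By Lemma~\ref{lem:merge}, the averages that
enter $\med_{c,k}$ include those of all pure cubes of level $c$. They include no
pure cube of another level, since $\kappa-4r>4r$. The pure cubes of level $c$
are therefore a strict majority, and $\med_{c,k}$ lies between the smallest and
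the largest of their averages.

Let $\cB_k$ be the event that $|\bar z_Q-\mu_{h(Q)}|>K_k/\sqrt n$ for some pure
$Q\in\cQ_k$. By \eqref{eq:tail},
\[
\Prob[\cE\cap\cB_k]\le2K_k\exp(-\delta K_k/(4\sigma^2)).
\]
Moreover, $\cE\cap\cB_L$ is empty because $r\le2^{-d}<K_L/\sqrt n$. Suppose that
$\cE$ occurs and none of $\cB_k,\ldots,\cB_L$ does. Then $\mu_c$ belongs to all of
$I_{c,k},\ldots,I_{c,L}$. The intersection chosen in Step~3 therefore starts at
depth $k$ or earlier, and $\hat\mu_c\in I_{c,k}$. It follows that
$|\hat\mu_c-\mu_c|\le2K_k/\sqrt n$ for all $c$.

For $t<2K_{k_0}$ the lemma holds by the choice of $C$. Otherwise, let $k$ be the
largest depth in $[k_0,L]$ with $2K_k\le t$. If $k=L$, the probability in the
lemma is zero. If $k<L$, then $K_k>t/2^{d+1}$, and the probability is at most
$\sum_{j\ge k}2K_j\exp(-\delta K_j/(4\sigma^2))\le Ce^{-t/C}$.
\end{proof}

Lemmas~\ref{lem:event}--\ref{lem:median} prove part (2). We turn to the
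assignments. For a labeling $g$ of the feature space, let
$\err(g)=\Prob[g(x)\ne h(x)]$ for a fresh subject $x$. The following standard
bound covers both the fitting of the trees and the choice among them.

\begin{lemma}\label{lem:occam}
There is a constant $a>0$, depending only on $\cP$, with the following property.
Fix numbers $\theta_c$ with $|\theta_c-\mu_c|\le\kappa/8$, a finite family of
labelings $g$, and penalties $\pen(g)\ge0$ with $\sum_ge^{-a\pen(g)}\le N$, where
$N\ge1$. If $\hat g$ minimizes $\rss_F(g)+\pen(g)$ on a sample $F$ of size $m$,
then
\[
m\,\Exp[\err(\hat g)]\le C\Big(\min_g\{m\err(g)+\pen(g)\}+\log N\Big).
\]
\end{lemma}
\begin{proof}
Let $W(g)=\rss_F(g)-\rss_F(h)$. A subject with $g(x)=h(x)$ contributes zero. A
subject with $h(x)=c$ and $g(x)=c'\ne c$ contributes
\[
w=(\mu_c-\theta_{c'})^2-(\mu_c-\theta_c)^2+2\xi(\theta_c-\theta_{c'}).
\]
Here $3\kappa^2/4\le\Exp[w\mid x]\le C$ and $|\theta_c-\theta_{c'}|\le2M+\kappa$.
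Take $a=\kappa^2/(8\sigma^2(2M+\kappa)^2)$. By A5,
\[
\Exp[e^{-aw}\mid x]\le\exp\big(-3a\kappa^2/4+2a^2\sigma^2(2M+\kappa)^2\big)
=e^{-a\kappa^2/2}=:1-a'.
\]
Thus $\Exp[e^{-aW(g)}]\le(1-a'\err(g))^m\le e^{-a'm\err(g)}$. By Jensen's
inequality,
\[
\Exp\big[a'm\err(\hat g)-aW(\hat g)-a\pen(\hat g)\big]
\le\log\sum_g\Exp\, e^{a'm\err(g)-aW(g)-a\pen(g)}\le\log N .
\]
Finally, for each $g$ we have $W(\hat g)+\pen(\hat g)\le W(g)+\pen(g)$ and
$\Exp[W(g)]\le Cm\err(g)$.
\end{proof}

\begin{lemma}\label{lem:tree}
The tree selected in Step~4 has $\Exp[\err(\hat g)]\le C\psi_n$.
\end{lemma}
\begin{proof}
By part (2), the run on $F_1$ finds $\ell$ levels and has
$\max_c|\theta_c-\mu_c|\le\kappa/8$, except with probability $o(1/n)$. Condition
on such an $F_1$.

Let $g^*$ be the tree that splits every impure cube of depth less than $J$ and
labels its pure leaves correctly. By \eqref{eq:counts},
\[
|g^*|\le1+2^d\alpha\sum_{k<J}K_k^{1-s}\le Cn\psi_n,\qquad
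\err(g^*)\le\Delta\alpha K_J^{-s}\le C\psi_n .
\]
A tree is determined by listing its nodes in preorder, each marked as internal or
with its label. So at most $(\ell+1)^j$ trees have $j$ nodes. Hence
$\sum_ge^{-a\lambda_0|g|}\le1$ for $\lambda_0=\lceil a^{-1}\log(2\ell+2)\rceil$,
and $\lambda_0$ is among the penalties tried. Lemma~\ref{lem:occam} on $F_2$ gives
$\Exp[\err(g_{\lambda_0})]\le C\psi_n$. Now condition on $F_2$ as well, and apply
the lemma on $F_3$ with zero penalties and $N=\lceil\log n\rceil$. Averaging over
$F_2$ gives $\Exp[\err(\hat g)]\le C\psi_n+C(\log\log n)/n\le C\psi_n$.
\end{proof}

Each subject is independent of the tree that assigns it, so part (3) follows.

\subsection{Proof of Optimality}\label{sec:lower}

One family of two-level trials serves for all our lower bounds. Let $H$ be the
half of $[0,1)^d$ where the first coordinate is at least $1/2$. For
$u\in[-\kappa,0]$ and $S\subseteq[0,1/4)^d$, define the trial $P_{u,S}$ by
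\[
x\text{ uniform},\qquad X_1=H\cup S,\qquad\mu_0=u,\qquad\mu_1=\kappa,\qquad
\xi\sim N(0,\sigma^2)\text{ independent of }x.
\]
It satisfies A1--A5. Put $\chi=e^{4\kappa^2/\sigma^2}-1$. Let $S$ and $S'$ be
disjoint from a set $S^-$, and let $\Lambda_S$ be the likelihood ratio of
$P_{u,S^-\cup S}$ to $P_{u,S^-}$ for $n$ subjects. Integrating over one subject at
a time gives
\begin{equation}\label{eq:second}
\Exp_{u,S^-}[\Lambda_S\Lambda_{S'}]
=\Big(1+\big(e^{(\kappa-u)^2/\sigma^2}-1\big)\vol(S\cap S')\Big)^n
\le e^{\chi n\vol(S\cap S')}.
\end{equation}

To secure A6 we build $S$ inside the disjoint dyadic cubes
$U_j=[2^{-j},2^{1-j})^d$. Call a subset of $U_j$ \emph{$b$-thin} if, for some
$k'\ge0$, it is a union of cubes of depth $j+k'$ and meets at most
$b\,2^{k(d-\rho)}$ cubes of depth $j+k$ for each $0\le k\le k'$. The empty set is
allowed.

\begin{lemma}\label{lem:thin}
Let $\rho<d$ and $b\ge1$. There is $j_0\ge3$ such that $P_{u,S}\in\cP$ whenever
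$S=\bigcup_{j\ge j_0}S_j$ and each $S_j\subseteq U_j$ is $b$-thin.
\end{lemma}
\begin{proof}
Consider the grid of side $\varepsilon=1/m$. Say that a set cuts a grid cube if
the cube meets both the set and its complement. An impure cube is cut by $H$ or
by some $S_j$. The set $H$ cuts at most $m^{d-1}$ cubes. All the $S_j$ with
$2^{1-j}\le\varepsilon$ lie in one corner cube.

Now let $\varepsilon<2^{1-j}$, and let $w=2^{-j-k'}$ be the side of the cubes that
make up $S_j$. If $\varepsilon\ge w$, choose $0\le k\le k'$ with
$2^{-j-k}\le\varepsilon<2^{1-j-k}$. A cube of depth $j+k$ meets at most $2^d$ grid
cubes, so $S_j$ cuts at most $2^db(2^{1-j}m)^{d-\rho}$ of them. If
$\varepsilon<w$, then $S_j$ consists of at most $b(2^{-j}/w)^{d-\rho}$ cubes. Each
of these cuts at most $2d(3wm)^{d-1}\le2d\,3^{d-1}(wm)^{d-\rho}$ grid cubes, since
$\rho\le1$. In both cases $S_j$ cuts at most $Cb(2^{-j}m)^{d-\rho}$ cubes. The
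number of impure cubes is therefore at most
\[
m^{d-1}+1+Cb\,m^{d-\rho}\sum_{j\ge j_0}2^{-j(d-\rho)},
\]
which is at most $3m^{d-\rho}$ once $j_0$ is large.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $n\ge C$. Every estimator of $\mu_0$ errs by at least $\sigma/(2\sqrt n)$ with
probability at least $1/4$ in some two-level trial in $\cP$. Every assignment rule
misassigns an expected fraction at least $\psi_n/C$ in some two-level trial in
$\cP$.
\end{lemma}
\begin{proof}
Take $S=\emptyset$ and $u\in\{0,-\sigma/\sqrt n\}$. The two laws of the sample
have Kullback--Leibler divergence $1/4$, hence total variation distance less than
$1/2$. Le Cam's two-point bound gives the first claim. For the second claim, set
$u=0$, draw $S$ at random, and bound the probability of misassigning a given
subject $i$.

Suppose $\rho<d$. Take $j_0$ from Lemma~\ref{lem:thin} with $b=1$, and put
$N_k=2^{\lfloor k(d-\rho)\rfloor}$. Starting from $U_{j_0}$, let each kept cube of
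depth $j_0+k$ keep $N_{k+1}/N_k\in\{1,\ldots,2^d\}$ of its children. Stop when the
cubes first have volume at most $1/n$. At that point $2^{kd}=\Theta(n)$, so the
kept cubes have total volume $\Theta(n^{-s})$. Put each of them in $S$ by a fair
coin toss, so that $S$ is $1$-thin. With probability at least $n^{-s}/C$, subject
$i$ lies in a kept cube that contains no other subject. Its level is then a fair
coin on which only $z_i$ carries information. Any rule errs on it with
probability at least $\Prob[N(0,1)>\kappa/(2\sigma)]$.

Suppose $\rho=d=1$. Take $N=\lfloor1/(4w)\rfloor$ disjoint intervals
$I_j\subseteq[0,1/4)$ of length $w=(\log n)/(2\chi n)$. Let $S=\emptyset$ with
probability $1/2$, and $S=I_j$ with probability $1/(2N)$ each. Then $h$ has at
most three jumps, so A6 holds. Condition on $x_i\in I_j$, and let $\Lambda$ be the
conditional likelihood ratio of $S=I_j$ to $S=\emptyset$. As in
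\eqref{eq:second},
$\Exp_{I_j}[\Lambda]=\Exp_\emptyset[\Lambda^2]\le(1+\chi)e^{\chi nw}=(1+\chi)\sqrt n$.
The two hypotheses disagree about the level of subject $i$. By Markov's
inequality, the probability of an error is at least
\[
\sum_{j=1}^N\frac{w}{2N}\,\Exp_{I_j}\big[\min(1,N/\Lambda)\big]
\ge\frac w2\Big(1-\frac{(1+\chi)\sqrt n}{N}\Big)\ge\frac w4 .
\]
In both cases, average over $i$ and choose the worst realization of $S$.
\end{proof}

This completes the proof of Theorem~\ref{thm:rates}.

\section{Matching the Oracle: Proof of Theorem~\ref{thm:oracle}}\label{sec:oracle}

\subsection{Proof of Parts (1) and (3)}

The bias that a set $R$ brings to level $c$ is measured by
$\nu_c(R)=\Exp[(\mu_{h(x)}-\mu_c)\one_R(x)]$. For a cube $Q$ of depth $k'$, the
statistic \eqref{eq:test} estimates
\[
\cN_c(Q)=n\sum_{k=k'}^LK_k^{1/2}\sum_{R\in\cQ_k,\ R\subseteq Q}\nu_c(R)^2 .
\]
The weights $K_k^{1/2}$ make the noise in the statistic of order $\sqrt L$. When
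$s\ge1/2$, a bias of order $n^{-1/2}$ contributes a constant at every depth, for a
total of order $L$. The threshold $\tau=L^{3/4}$ lies between the two. The next
two lemmas prove these statements. The first holds for every $\rho$.

\begin{lemma}\label{lem:test}
With probability $1-o(1)$, uniformly over $\cP$, the following holds for every
level $c$ and every cube $Q$ of depth at most $k_*$. If $\cN_c(Q)=0$, then $Q$ is
certified for $c$. If $\cN_c(Q)>5\tau$, then it is not.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:rates}, with probability $1-o(1)$ the run on $F_1$ finds
$\ell$ levels and $n(\theta_c-\mu_c)^2\le\sqrt L$ for all $c$. Condition on such an
$F_1$, and fix $c$ and $Q$.

Let $\phi(x)$ be the vector with entries $K_k^{1/4}\one_R(x)$, one for each pair
$(k,R)$ in \eqref{eq:test}. Then $T_c(Q)=\langle V_2,V_3\rangle$, where
$V_j=\sqrt n\avg_{i\in F_j}(z_i-\theta_c)\phi(x_i)$. The vectors $V_2$ and $V_3$
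are independent and have a common mean $\mathbf a$. Since
$\Exp[(z-\theta_c)^2\mid x]\le C$, their covariance matrices satisfy
$\Sigma_j\preceq CG$, where $G=\Exp[\phi(x)\phi(x)^\top]$.

Let $x,x'$ be independent features, and write $x\sim_kx'$ if they share a cube of
depth $k$. This has probability at most $\Delta/K_k$. The inner product
$\langle\phi(x),\phi(x')\rangle$ is at most
$\sum_{k\le L}K_k^{1/2}\one\{x\sim_kx'\}$, a geometric sum that is at most four
times its largest term. So the Frobenius norm of $G$ satisfies
\[
\|G\|_F^2=\Exp\langle\phi(x),\phi(x')\rangle^2
\le16\sum_{k\le L}K_k\Prob[x\sim_kx']\le16\Delta(L+1).
\]
Consequently $\Exp[T_c(Q)]=|\mathbf a|^2$, and
\begin{equation}\label{eq:var}
\operatorname{Var}T_c(Q)=\mathbf a^\top(\Sigma_2+\Sigma_3)\mathbf a
+\operatorname{tr}(\Sigma_2\Sigma_3)\le C\big(|\mathbf a|^2\sqrt L+L\big).
\end{equation}

Let $\mathbf a_0=\sqrt n\,\Exp[(z-\mu_c)\phi(x)]$, so that
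$|\mathbf a_0|^2=\cN_c(Q)$. For large $n$,
\[
|\mathbf a-\mathbf a_0|^2
\le n(\theta_c-\mu_c)^2\sum_{k\le L}K_k^{1/2}\sum_{R\in\cQ_k}\Prob[x\in R]^2
\le\sqrt L\,\Delta\sum_{k\ge0}K_k^{-1/2}\le\tau/2 .
\]
If $\cN_c(Q)=0$, then $|\mathbf a|^2\le\tau/2$. If $\cN_c(Q)>5\tau$, then
$|\mathbf a|^2>(\sqrt5-1/\sqrt2)^2\tau>2\tau$. In either case the mean of $T_c(Q)$
is on the correct side of $\tau$, by at least $\frac12\max(|\mathbf a|^2,\tau)$.
By \eqref{eq:var} and Chebyshev's inequality, a wrong decision has probability at
most $C(\sqrt L/\tau+L/\tau^2)\le CL^{-1/4}$. There are at most $2\ell L^{1/8}$
pairs $(c,Q)$, so a union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:bias}
Let $\rho\ge d/2$. On the event of Lemma~\ref{lem:test}, for large $n$ and every
$c$,
\[
\Prob[x\in A_c\triangle X_c]\le CL^{-1/16}\qquad\text{and}\qquad
\sqrt n\,|\nu_c(A_c)|\le CL^{-1/16},
\]
where the probability is over a fresh subject $x$.
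\end{lemma}
\begin{proof}
Let $Q\in\cQ_{k_*}$ be certified for $c$, so that $\cN_c(Q)\le5\tau$. Suppose $Q$
contained a pure cube of another level, of depth $k\le L$. That cube alone would
contribute at least
\[
nK_k^{1/2}(\kappa\delta/K_k)^2\ge\kappa^2\delta^2n^{1/4}>5\tau
\]
to $\cN_c(Q)$, which is impossible. So at each depth $k\in[k_*,L]$, only impure
subcubes of $Q$ can have $\nu_c(R)\ne0$. Since $s\ge1/2$, there are at most
$\alpha K_k^{1/2}$ of them. By the Cauchy--Schwarz inequality,
\[
\nu_c(Q)^2\le\alpha K_k^{1/2}\sum_{R\in\cQ_k,\ R\subseteq Q}\nu_c(R)^2
\qquad\text{for each }k\in[k_*,L].
\]
Summing over $k$ gives $(L-k_*+1)\,n\,\nu_c(Q)^2\le\alpha\cN_c(Q)\le5\alpha\tau$.
As $k_*=O(\log L)$, we get $\sqrt n|\nu_c(Q)|\le CL^{-1/8}$.

At depth $k_*$, every pure cube of level $c$ is certified for $c$, and we have
just seen that no other pure cube is. So $A_c\triangle X_c$ lies in the impure
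cubes, whose total probability is at most
$\Delta\alpha K_{k_*}^{-1/2}\le CL^{-1/16}$. Only impure cubes contribute to
$\nu_c(A_c)$. There are at most $\alpha L^{1/16}$ of them, which gives the second
bound.
\end{proof}

\begin{proof}[Proof of part (1)]
Condition on $F_1,F_2,F_3$, and assume the conclusions of Lemma~\ref{lem:bias}.
The variable
\[
n^{-1/2}\sum_{i\in F_4}(z_i-\mu_c)\big(\one_{A_c}(x_i)-\one_{X_c}(x_i)\big)
\]
has mean $|F_4|n^{-1/2}\nu_c(A_c)=o(1)$ and variance at most
$C\,\Prob[x\in A_c\triangle X_c]=o(1)$. The same holds in the other three
rotations. Therefore
\[
\sum_{i\text{ retained for }c}(z_i-\mu_c)=\sum_{x_i\in X_c}\xi_i+o_P(\sqrt n).
\]
The sum on the right is $O_P(\sqrt n)$, and both sums have $n\beta_c+o_P(n)$
terms. Dividing each sum by its number of terms gives
$\check\mu_c-\mu_c^\circ=o_P(n^{-1/2})$. All the bounds are uniform over $\cP$.
\end{proof}

\begin{proof}[Proof of part (3)]
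Fix the trial. Call a dyadic cube \emph{$c$-clean} if $h=c$ almost everywhere on
it. A $c$-clean cube has $\cN_c(Q)=0$. If $Q$ is not $c$-clean, the signed measure
$\nu_c$ does not vanish on the subsets of $Q$. Dyadic cubes determine a measure,
so $\nu_c(R)\ne0$ for some dyadic $R\subseteq Q$. Then
$\cN_c(Q)\ge n\nu_c(R)^2>5\tau$ for large $n$. Since $k_*\to\infty$,
Lemma~\ref{lem:test} shows that, with probability $1-o(1)$, a fixed cube is
certified for $c$ exactly when it is $c$-clean.

Let $k_\eta$ be the first depth $k$ at which at most $\eta K_k$ cubes are clean
for no level. It is finite by A6. Let $A_c^\eta$ be the union of the $c$-clean
cubes of that depth. This set is not random, lies in $X_c$ up to a null set, and
has probability at least $\beta_c-\Delta\eta$. With probability $1-o(1)$ all four
rotations select it, and then $\check\mu_c^\eta=\avg_{x_i\in A_c^\eta}z_i$. The
central limit theorem gives a centered normal limit with variance
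\[
\frac{\Exp[\xi^2\one_{A_c^\eta}(x)]}{\Prob[x\in A_c^\eta]^2}
\le\frac{\beta_c\sigma_c^2}{(\beta_c-\Delta\eta)^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Part (2)}

Let $\rho<d/2$. We use the trials $P_{u,S}$ of Section~\ref{sec:lower}. We first
show that an estimator with the oracle's limit law must be close to the oracle's
average. Next we hide subjects of level 1 among those being averaged. Finally we
do this at infinitely many sample sizes within one trial.

Write $\bar P_S$ for the joint law of $u$ and the data when $u$ is uniform on
$[-\kappa,0]$ and the data come from $P_{u,S}$. Write $Z_S$ for the average of
$z_i$ over the subjects outside $H\cup S$. The first lemma is a form of the
almost-everywhere convolution theorem \cite[Chapter 8]{vdv}, which has a short
proof in this case.

\begin{lemma}\label{lem:conv}
Fix $S$. If $\sqrt n(T_n-u)\Rightarrow N(0,\sigma^2/\beta_0)$ under $P_{u,S}$ for
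every $u\in[-\kappa,0]$, then $\sqrt n(T_n-Z_S)\to0$ in $\bar P_S$-probability.
\end{lemma}
\begin{proof}
Let $n_0$ subjects lie outside $H\cup S$. Given the data, and any randomization
used by $T_n$, the law of $u$ is $N(Z_S,\sigma^2/n_0)$ conditioned on
$[-\kappa,0]$. In probability, $n_0/n\to\beta_0$ and
$\sqrt n\min(Z_S+\kappa,-Z_S)\to\infty$. So the conditional law of
$\sqrt n(Z_S-u)$ converges in total variation to $N(0,\sigma^2/\beta_0)$, in
probability. Let $\varphi$ be the characteristic function of this limit. The
variable $D_n=\sqrt n(T_n-Z_S)$ is fixed by the conditioning, so for each real $y$,
\[
\Exp\,e^{\mathrm{i}y\sqrt n(T_n-u)}=\varphi(y)\,\Exp\,e^{\mathrm{i}yD_n}+o(1).
\]
The left side tends to $\varphi(y)\ne0$, by the hypothesis and dominated
convergence. Hence $\Exp\,e^{\mathrm{i}yD_n}\to1$ for all $y$, and $D_n\to0$ in
probability.
\end{proof}

Because $d-\rho>d/2$, we can fix integers $g,b\ge1$ with
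$2^{gd/2}<b\le2^{g(d-\rho)}$. Put $B=2^{gd}$ and $\gamma=b^2/B$. Then $b<B$ and
$\gamma>1$.

\begin{lemma}\label{lem:hide}
For every $j\ge3$ and $t>0$ there is $\Gamma<\infty$ with the following property.
For arbitrarily small $\omega>0$ there is a random $b$-thin set $S\subseteq U_j$
of volume exactly $\omega$ such that, for an independent copy $S'$,
\[
\Exp\exp\big(\chi t^2\omega^{-2}\vol(S\cap S')\big)\le\Gamma .
\]
\end{lemma}
\begin{proof}
Start from $U_j$. In each generation, divide every kept cube into $B$ equal dyadic
subcubes and keep $b$ of them. In the first $p$ generations make a fixed choice.
In the next $q$ generations choose uniformly at random, independently for each
cube. Let $S$ be the union of the last generation. At depth $j+k$ it meets at most
$b^{\lceil k/g\rceil}\le b\,2^{k(d-\rho)}$ cubes, for $k\le g(p+q)$, so it is
$b$-thin. Its volume is $\omega=\vol(U_j)(b/B)^{p+q}$. We will fix $p$ and let
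$q\to\infty$.

Below each of the $b^p$ fixed cubes, the cubes kept by both $S$ and $S'$ form a
Galton--Watson process. Its offspring variable $\zeta$ is the overlap of two
random $b$-subsets of a $B$-set, so $0\le\zeta\le b$ and $\Exp\zeta=\gamma$. Let
$W_1,\ldots,W_{b^p}$ be the sizes of these independent processes after $q$
generations, divided by $\gamma^q$. Then
\begin{equation}\label{eq:overlap}
\omega^{-2}\vol(S\cap S')=\frac{\gamma^{-p}}{\vol(U_j)}\sum_{l=1}^{b^p}W_l .
\end{equation}

We bound an exponential moment of $W_1$ uniformly in $q$. By Hoeffding's lemma,
for $y\ge0$,
\[
\Psi(y):=\log\Exp\,e^{y\zeta}\le\gamma y+b^2y^2/8\le\gamma ye^{b^2y}.
\]
Put $y_*=(\gamma-1)(\log2)/(2b^2)$, $y_0=y_*\gamma^{-q}$ and $y_{i+1}=\Psi(y_i)$.
The branching property gives $\log\Exp\,e^{y_*W_1}=y_q$. We claim that
$y_i\le2y_*\gamma^{i-q}$ for $i\le q$. Indeed, if this holds for all smaller
indices, then
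\[
y_i\le y_*\gamma^{i-q}\exp\Big(b^2\sum_{i'<i}y_{i'}\Big)
\le y_*\gamma^{i-q}\exp\Big(\frac{2b^2y_*}{\gamma-1}\Big)=2y_*\gamma^{i-q}.
\]
So $\Exp\,e^{y_*W_1}\le e^{2y_*}$. Choose $p$ with
$\chi t^2\gamma^{-p}/\vol(U_j)\le y_*$. By \eqref{eq:overlap}, the lemma holds
with $\Gamma=\exp(2y_*b^p)$, which does not depend on $q$.
\end{proof}

\begin{proof}[Proof of part (2)]
Take $j_0$ from Lemma~\ref{lem:thin}. For $j\ge j_0$ we construct $b$-thin sets
$S_j\subseteq U_j$ and increasing sample sizes $n_j$, starting from
$n_{j_0-1}=1$. Writing $S^{(j)}=S_{j_0}\cup\cdots\cup S_j$, they will satisfy
\begin{equation}\label{eq:stage}
\vol(S_j)\le2^{-j}/n_{j-1},\qquad
\bar P_{S^{(j)}}\big[\sqrt{n_j}(T_{n_j}-u)\le\kappa j/2-1\big]\le C/j .
\end{equation}

Suppose $S^-=S^{(j-1)}$ has been built, with $S^-=\emptyset$ when $j=j_0$. The
trials $P_{u,S^-}$ lie in $\cP$, and their subpopulations are finite unions of
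boxes. By Lemma~\ref{lem:conv}, the event $\cB_n=\{\sqrt n|T_n-Z_{S^-}|>1\}$ has
$\bar P_{S^-}[\cB_n]\to0$.

Draw $S$ from Lemma~\ref{lem:hide} with $t=j$, and set
$n=\lfloor j^2/\omega^2\rfloor$. By \eqref{eq:second}, the likelihood ratio
$\Exp_S[\Lambda_S]$ has second moment at most $\Gamma$ under $P_{u,S^-}$, for every
$u$. The Cauchy--Schwarz inequality gives
\[
\Exp_S\,\bar P_{S^-\cup S}[\cB_n]\le\sqrt{\Gamma\,\bar P_{S^-}[\cB_n]}\to0
\qquad\text{as }\omega\to0 .
\]
Take $\omega\le2^{-j}/n_{j-1}$ so small that $n>n_{j-1}$ and this bound is at most
$1/j$. Put $n_j=n$, and let $S_j$ be a realization of $S$ with
$\bar P_{S^-\cup S_j}[\cB_n]\le1/j$.

Under $P_{u,S^-\cup S_j}$, the statistic $Z_{S^-}$ averages over a region of volume
between $1/4$ and $1/2$. A part of this region, of volume $\omega$, now has level
1. Given their number, the terms of the average are i.i.d., with variance at most
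$\sigma^2+\kappa^2$ and mean at least
\[
u+2\kappa\omega\ge u+\kappa j/\sqrt n .
\]
There are at least $n/8$ terms, except with probability at most $e^{-n/32}$, and
$n\ge j^2$. By Chebyshev's inequality, $\sqrt n(Z_{S^-}-u)>\kappa j/2$ with
probability at least $1-C/j^2$. Together with the bound on $\cB_n$, this proves
\eqref{eq:stage}.

Let $S^\infty=\bigcup_jS_j$. By Lemma~\ref{lem:thin}, every $P_{u,S^\infty}$ is in
$\cP$. Samples of size $n_j$ from $P_{u,S^\infty}$ and $P_{u,S^{(j)}}$ can be
coupled to agree unless some subject falls in $\bigcup_{i>j}S_i$. By
\eqref{eq:stage}, that has probability at most $2^{-j}$. Hence
\[
\frac1\kappa\int_{-\kappa}^0
P_{u,S^\infty}\big[\sqrt{n_j}(T_{n_j}-u)\le\kappa j/2-1\big]\,du
\le C/j+2^{-j}\to0 .
\]
By Fatou's lemma, there is a $u$ for which the integrand tends to zero along a
subsequence. The trial $P_{u,S^\infty}$ has the required property.
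\end{proof}

\section{Conclusion}

In a non-targeted trial with finitely many effect levels, the dimension governs
the rate at which subjects can be assigned to groups, but has no influence on the
rate at which the group effects can be estimated. That rate is always $n^{-1/2}$,
and it is reached without knowing the number of levels or the roughness of the
boundaries. The dimension returns in the limit law. Ignorance of the groups costs
nothing asymptotically if and only if the boundaries have dimension at most $d/2$.
As in \cite{pcm}, the results apply to any regression function with a finite
range that satisfies A1--A6.

Our results are theoretical, and we have not tested the algorithm on data. The
constants in Theorem~\ref{thm:rates} grow with the number of cubes needed before
the pure ones dominate, and we have not optimized that dependence. The remainder
bound for Step~5 decays only as a power of $\log n$, so that step establishes
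what is attainable and would need calibration for practical use.

\end{document}
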